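# Is There a Curse of Dimensionality When Every State Variable Matters?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bellman's equation for a firm with $d$ products and discount factor $\beta$. Each product has its own persistent state and $m$ actions, so the maximum runs over $m^d$ joint actions. We assume that each product's payoff contains an independent transitory shock spread out on a scale $\sigma$. A number $\kappa$ bounds the total interaction of any product with the others, through both payoffs and laws of motion.

Suppose that $\kappa\le c\,\sigma(1-\beta)^2$, where $c$ depends only on $m$ and a parameter $\delta>0$, and that the one-product problems have been solved. Then a randomized algorithm computes the value of the interactions per product to within $\varepsilon\kappa/(1-\beta)$, or the exactly optimal action for a given product with probability $1-\varepsilon$. Its cost is $O((1-\beta)^{-1-\delta}\varepsilon^{-2-\delta})$, independent of $d$. No smoothness, mixing, sparsity or logit structure is needed. Under the corresponding condition for payoffs in weighted Sobolev spaces with product-specific weights, and for Lipschitz transition densities of product form, the problem is tractable in the worst case, given a precomputed table of sample points. The order $\sigma(1-\beta)^2$ is sharp: for $\beta\ge1/2$, two actions and uniform shocks, approximating the value is NP-hard once $c$ is replaced by a large absolute constant.

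## 1 Introduction

The subject of this paper is the cost of solving

$$V(s)=\mathbb E\max_{a\in A^d}\Big[\pi(s,a)+\sum_{i=1}^d\xi_i(a_i)+\beta E_aV(s)\Big].\tag{1}$$

Here $s$ lists the states of $d$ products, $A$ is a set of $m$ actions, $E_a$ is the conditional expectation under the joint action $a$, and $\xi_i$ is a transitory shock to the prices or costs of product $i$. Equation (1) is the ordinary Bellman equation for the state $(s,\xi)$, averaged over $\xi$. Problems of this size occur in practice. Hall and Rust (2000) study a steel wholesaler and Aguirregabiria (1999) a supermarket chain, each with thousands of products.

For general Lipschitz data, the worst case cost of dynamic programming is exponential in $d$, see Chow and Tsitsiklis (1989). Rust, Traub and Woźniakowski (RTW, 2002), motivated by these two firms, asked what special structure removes this curse. They proved strong tractability for a class of quasi linear contractions whose data lie in a weighted Sobolev space with rapidly decaying weights. They left the case of the max function open.

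Their structure does not describe a multi-product firm, for three reasons.

- Decaying weights say that only a few variables matter, whereas the products may all be equally important.
- Their transition densities have $L_2$ norms bounded in $d$, whereas each inventory is persistent. Bray (2022) showed that the randomized method of Rust (1997) has a similar limitation: nearly all state variables must be close to uniform noise.
- Their cost is proportional to the number of actions, which is now $m^d$.

Later work does not remove all three obstacles. Beck, Jentzen, Kleinberg and Kruse (2023) allow arbitrary laws of motion and obtain cost polynomial in $\varepsilon^{-1}$, but the action set is fixed and the exponent grows as $\beta\to1$. Belomestny (2026) shows that such growth is unavoidable without more structure, even for two actions. Lagrangian relaxations, as in Adelman and Mersereau (2008), give bounds rather than arbitrary accuracy. Zhang et al. (2022) approach the optimum of entropy-regularized network problems, at a cost exponential in the size of a neighborhood whose radius is polynomial in $\varepsilon^{-1}$. The closest work is Gamarnik, Goldberg and Weber (2014). They give approximation schemes for *static* decision problems with random payoffs on graphs of bounded degree.

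We use a different kind of special structure. The products need not be ranked. We ask only that the total interaction $\kappa$ of each product with the rest be small compared with the scale $\sigma$ of its shocks. Our results locate the boundary of tractability at

$$\kappa\asymp\sigma(1-\beta)^2 .$$

(a) Below a small multiple of this level, and given the solutions of the one-product problems, (1) is strongly tractable in the randomized setting, with exponent as close to 2 as we wish (Theorem 1). The state spaces and the one-product laws of motion are arbitrary, and every product may interact with every other.

(b) Below a small multiple of this level, (1) is tractable in the worst case if each product's payoff lies in its own weighted Sobolev space and the transition density is a product of Lipschitz factors (Theorem 2). As in RTW, we allow precomputed sample points and exact evaluation of a quasi linear function of $m$ variables.

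(c) At a large multiple of this level, for $\beta\ge1/2$ and uniform shocks, approximating $V$ is NP-hard (Theorem 3).

The difficulty is that one optimal decision depends on expectations of other optimal decisions, nested to unbounded depth, and each of them is a discontinuous function of its inputs. We never approximate $V$ as a function. Instead, a recursive procedure tries to certify a single decision and may abstain. A multilevel estimator turns abstentions into wider confidence intervals, and the shocks turn the width of an interval back into a probability of abstention. Both steps are linear, so the estimates close with no loss per level of nesting.

Several ingredients come from elsewhere. Comparing a system with the one obtained by removing a component is the cavity method, which Gamarnik, Goldberg and Weber combine with random payoffs. Lemma 1 is an envelope argument in the sense of Milgrom and Segal (2002). Multilevel sampling goes back to Heinrich (1998). Spending effort only on near ties appears, for one level of nesting, in Broadie, Du and Moallemi (2011) and Giles and Haji-Ali (2019). Graded majority votes are used in Feige, Raghavan, Peleg and Upfal (1994), and lazy recursive exploration in Anand and Jerrum (2022). The passage to the worst case is the argument of Adleman (1978).

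Section 2 defines the problem. Section 3 writes the marginal value of a product as the mean of a bounded random variable. Section 4 gives the algorithms and Section 5 analyzes them. Section 6 treats the worst case, and Section 7 gives the hard example. Section 8 discusses limitations. The appendix proves Theorem 2.

## 2 The Multi-Product Bellman Problem

For $y\in\mathbb R^m$, let $\operatorname{gap}(y)$ be the largest entry of $y$ minus the second largest. All spaces below are standard Borel, and all functions are Borel.

**Definition 1.** A *multi-product model* with discount factor $\beta\in(0,1)$ has the following parts.

1. *States and actions.* The state is $s=(z,x_1,\dots,x_d)$. Here $z$ is an exogenous Markov process common to all products, and $x_i$ belongs to product $i$. The action is $a\in A^d$, where $|A|=m\ge2$.

2. *Interactions.* There are finitely many interactions $e$. Each has a nonempty set of member products, also written $e$, a *target* $i(e)\in e$, and a rate $\theta_e\ge0$. The rates with a given target sum to at most 1. Two interactions may have the same members.

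3. *Payoffs.* For bounded functions $u_i$ and $\phi_e$,
$$\pi(s,a)=\sum_i u_i(z,x_i,a_i)+\sum_e\phi_e(z,x_e,a_e).$$

4. *Law of motion.* First $z'$ is drawn given $z$. Then each product $i$ independently draws a uniform number $\zeta_i$ and a *rule*. For each $e$ with target $i$, the rule is $e$ with probability $\theta_e$, and then $x_i'=g_e(z,z',x_e,a_e,\zeta_i)$. Otherwise $i$ follows its *own rule*, whose only member is $i$, and $x_i'=g_i(z,z',x_i,a_i,\zeta_i)$.

5. *Shocks.* The vectors $\xi_i\in\mathbb R^m$ are integrable and are observed before the action is chosen. They are drawn afresh in each period, independently of each other and of all other randomness, and
$$\mathbb P\big(\operatorname{gap}(y+\xi_i)\le w\big)\le w/\sigma\qquad\text{for all }y\in\mathbb R^m,\ w\ge0.\tag{2}$$

The right side of (1) is a contraction on bounded functions, so $V$ is well defined. In the terminology of RTW it is quasi linear, with $m^d$ conditional expectation operators.

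Without interactions, the model splits into $d$ *stand-alone problems* with solutions

$$v_i(z,x)=\mathbb E\max_{b\in A}[q_i(z,x,b)+\xi_i(b)],\qquad q_i(z,x,b)=u_i(z,x,b)+\beta\,\mathbb E\,v_i\big(z',g_i(z,z',x,b,\zeta)\big).$$

**Definition 2.** Let $L\ge\sigma(1-\beta)$ be an upper bound on all differences $|v_i(z,x)-v_i(z,\tilde x)|$. Choose positive weights $w_e\ge\|\phi_e\|_\infty+L\theta_e$. The model has *coupling* $\kappa>0$ if

$$\sum_{e\ni k}|e|\,w_e\le\kappa\qquad\text{for every product }k.$$

**Examples:**

1. *Shocks.* If the entries of $\xi_i$ are independent with densities at most $D$, then (2) holds with $\sigma=1/(mD)$. This covers extreme value, normal and uniform shocks. The density need not be continuous.

2. *A shared warehouse.* Let $x_i\in[0,1]$ be inventories, with storage cost $(\chi/d)(\sum_ix_i)^2$. Every pair of products interacts, with weight $2\chi/d$. We may take $\kappa=4\chi$ for every $d$.

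3. *Spillovers.* Suppose the transition law of product $i$ depends on a group $e$ containing $i$ and its substitutes, and always dominates $1-\theta$ times its own law. This is one interaction with rate $\theta$.

**Cost.** Until Section 6 we treat the stand-alone problems as solved. We charge one unit for each of the following:

- an arithmetic operation or a comparison;
- an evaluation of $v_i$, $q_i$ or $g_i$;
- reading an entry of the data, or testing membership in an interaction (members are listed in increasing order);
- drawing a uniform or geometric number, a shock, a rule or $z'$;
- drawing $e\ni k$ with probability proportional to $w_e$ or to $\theta_e$, the normalizing sums being known.

An evaluation of $\phi_e$ or $g_e$ costs $|e|$.

## 3 The Marginal Value of a Product

In Sections 3–5 we assume $\kappa\le\sigma(1-\beta)^2/8$. Since $w_e\ge\sigma(1-\beta)\theta_e$, this gives

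$$\sum_{e\ni k}|e|\,\theta_e\le(1-\beta)/8\qquad\text{for every }k.\tag{3}$$

Put $\Lambda=2\kappa/(1-\beta)$.

Given multipliers $\lambda_e\in[0,1]$, replace $\phi_e$ and $\theta_e$ by $\lambda_e\phi_e$ and $\lambda_e\theta_e$. Write $V_\lambda$ for the resulting value function. Write $Q_\lambda(s,a)$ for the current payoff plus the discounted expected continuation value, without current shocks. We use the following fact.

*Separation.* If $\lambda_e=0$ for all $e\ni k$, then $V_\lambda-v_k$ does not depend on $x_k$, and $Q_\lambda-q_k$ does not depend on $(x_k,a_k)$.

Indeed, the Bellman operator then preserves the closed set of functions of the form $v_k$ plus a function free of $x_k$.

**Scenarios.** A *plan* of length $t\ge0$ specifies an initial state and, for each period $n=0,\dots,t$:

- a vector of multipliers $\lambda_n$;
- a set of *pinned* products, with prescribed actions;
- if $n<t$, at most one *forced rule* $(e,\pm)$. In the move from $n$ to $n+1$, the target of $e$ then uses the rule $e$ if the sign is $+$, and its own rule if the sign is $-$.

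A *scenario* $\omega$ is a plan together with values of its random inputs. These are the path of $z$, the shocks of the unpinned products in periods $0,\dots,t$, and the numbers $\zeta$ and unforced rules in periods $0,\dots,t-1$. A scenario contains no shock for a pinned product. In a *random scenario* for a plan, the inputs are drawn as in Definition 1, with rates $\lambda_{n,e}\theta_e$ in period $n$.

A scenario determines a trajectory $(s_n,a_n)_{n\le t}$. The action $a_n$ is the lexicographically first maximizer of

$$Q_{\lambda_n}(s_n,a)+\sum_{i\text{ unpinned}}\xi_{i,n}(a_i)$$

among joint actions that respect the pins. Let $\Phi(\omega)$ be the maximum in the last period. Let $\omega|_n$ be the scenario cut off at period $n$. The *weight* of a plan, or of any scenario for it, is

$$W=\beta^{-t/2}\prod_{\text{forced rules }(e,\pm)}|e|\ \ge1 .$$

For $\rho\in[0,1]$, obtain $\omega^{k,\rho}$ from $\omega$ by multiplying the last-period multipliers $\lambda_{t,e}$ with $e\ni k$ by $\rho$. This does not change $s_t$. The marginal value of the interactions of product $k$ is

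$$D(\omega,k)=\Phi(\omega)-\Phi(\omega^{k,0}).$$

Suppose $k$ is unpinned in the last period. Let $\omega[b]$ be obtained by pinning it to $b$ in that period and discarding its shock. The best value attainable with $a_k=b$ is $\Phi(\omega[b])+\xi_{k,t}(b)$. By separation, this equals the *score*

$$q_k(z_t,x_{k,t},b)+D(\omega[b],k)+\xi_{k,t}(b)\tag{4}$$

plus a term that does not depend on $b$. Hence $a_{k,t}$ maximizes (4). The shock $\xi_{k,t}$ enters only the last term of (4).

The next procedure represents $D$ as a mean. It builds a scenario but does not compute its trajectory.

**Sample$(\omega,k)$.** Start with the sign $+$ and repeat the following round.

1. Let $\lambda$ be the last-period multipliers of $\omega$. Draw $\rho$ uniformly from $[0,1]$, and draw $\tau\ge0$ with probability $(1-\beta)\beta^\tau$. Replace $\omega$ by $\omega^{k,\rho}$ and extend it by $\tau$ periods.

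2. Choose one of the following.
   - For each $e\ni k$, with probability $\lambda_ew_e/(2\kappa)$: stop and return $(\omega,e)$, the sign, and fresh draws of $z'$ and $\zeta$.
   - For each $e\ni k$ and each choice of $\pm$, with probability $\beta\lambda_e\theta_e/(1-\beta)$: extend $\omega$ by one period with the forced rule $(e,\pm)$, multiply the sign by $\pm1$, set $k=i(e)$, and start a new round.
   - With the remaining probability: stop and return the *null sample*, for which $e=\emptyset$.

Added periods keep the current last-period multipliers, have no pins, and use fresh random inputs. The first option has probability at most $1/2$. By (3), the second has probability at most $1/4$.

The *value* of the null sample is $Y=0$. For any other sample, $Y$ is the sign times $\psi_e/w_e$, where $l=i(e)$ and

$$\psi_e=\phi_e(z,x_e,a_e)+\beta\theta_e\Big[v_l\big(z',g_e(z,z',x_e,a_e,\zeta)\big)-v_l\big(z',g_l(z,z',x_l,a_l,\zeta)\big)\Big]$$

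is evaluated in the last period of the returned scenario. By Definition 2, $|Y|\le1$.

**Lemma 1.** *Let $(\omega',e)$ be returned by Sample$(\omega,k)$. Then:*

1. *$D(\omega,k)=\Lambda\,\mathbb EY$.*
2. *$\mathbb E\big[|e|\,W(\omega')\big]\le2W(\omega)$.*
3. *If $\omega$ is a random scenario for a fixed plan, then conditionally on $e$ and on the plan of $\omega'$, the scenario $\omega'$ is a random scenario for that plan.*

**Proof:** Give the subscript $\rho$ to objects of the model with the last-period multipliers of $\omega^{k,\rho}$. Its payoff $\pi_\rho$ is affine in $\rho$, and its transition operator $P_\rho$ is polynomial in $\rho$. Hence $V_\rho$ is Lipschitz in $\rho$ in the sup norm, and $F(\rho)=\Phi(\omega^{k,\rho})$ is Lipschitz. Put $G_\rho=\dot\pi_\rho+\beta\dot P_\rho V_\rho$, where a dot denotes the derivative in $\rho$. Uniformly in $(s,a)$,

$$Q_{\rho'}-Q_\rho=(\rho'-\rho)G_\rho+\beta P_\rho(V_{\rho'}-V_\rho)+O(|\rho'-\rho|^2).$$

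A maximizer for $\rho$ is feasible for $\rho'$. So $F(\rho')-F(\rho)$ is at least $Q_{\rho'}-Q_\rho$ evaluated at the maximizer for $\rho$. The same holds for $V_{\rho'}-V_\rho$ after averaging over shocks. Iterating gives

$$F(\rho')-F(\rho)\ge(\rho'-\rho)\sum_{\tau\ge0}\beta^\tau\,\mathbb E\,G_\rho(s_{t+\tau},a_{t+\tau})-O(|\rho'-\rho|^2),$$

where the trajectory is that of $\omega^{k,\rho}$, extended as in step 1. This holds for $\rho'$ on both sides of $\rho$. Therefore the sum equals $F'(\rho)$ at every interior point of differentiability. Integrating over $\rho$,

$$D(\omega,k)=(1-\beta)^{-1}\,\mathbb E\,G_\rho(s_{t+\tau},a_{t+\tau}),\tag{5}$$

with $\rho$ and $\tau$ now drawn as in step 1.

The product rule gives

$$G_\rho=\sum_{e\ni k}\lambda_e\Big(\phi_e+\beta\theta_e\,\mathbb E\big[V_\rho(s^{e,+})-V_\rho(s^{e,-})\big]\Big),$$

where $s^{e,\pm}$ is the next state under the forced rule $(e,\pm)$. With common random inputs, these two states differ only in the coordinate $l=i(e)$. Let $\omega^{e,\pm}$ be the corresponding extended scenarios. By separation, $V_\rho(s^{e,\pm})$ is the sum of three terms: $v_l$, the average of $D(\omega^{e,\pm},l)$ over the last shocks, and a function free of $x_l$. The third term cancels in the difference. Dividing (5) by $\Lambda$, we get

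$$\frac{D(\omega,k)}\Lambda=\mathbb E\sum_{e\ni k}\left[\frac{\lambda_ew_e}{2\kappa}\,\frac{\psi_e}{w_e}+\frac{\beta\lambda_e\theta_e}{1-\beta}\,\frac{D(\omega^{e,+},i(e))-D(\omega^{e,-},i(e))}\Lambda\right].$$

This describes one round of the procedure. Since $D$ is bounded and a new round starts with probability at most $1/4$, iteration proves the first claim.

For the second claim, step 1 multiplies $W$ by $\beta^{-\tau/2}$, whose mean is $1+\sqrt\beta\le2$. A forced rule multiplies $W$ by a further $\beta^{-1/2}|e|$. By (3), a continuing round therefore contributes an expected factor of at most $2\cdot2\cdot\frac18=\frac12$. A stopping round, including the final factor $|e|$, contributes at most $2\cdot\frac12=1$. The total is at most $\sum_{n\ge0}2^{-n}=2$.

The third claim holds because the choices that determine $e$ and the new plan do not use the random inputs of any scenario. △

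## 4 Algorithms

To evaluate $Y$ we need only a small part of the trajectory. For a scenario of length $t$ and an interaction $e$, put $C_t=e$. For $n<t$, let $C_n$ consist of all members of the rules used in period $n$ by the products in $C_{n+1}$. The *cone* of $(\omega,e)$ is the set of pairs $(l,n)$ with $l\in C_n$. The scenario and the actions on the cone determine the states on the cone, and hence $Y$.

Let $c_t=|e|$. For $n<t$, let $c_n\ge|C_n|$ count the members of these rules with multiplicity. The *size* of the cone is $\sum_nc_n$.

Our procedures may abstain. A procedure is *sound* if, on every input, it gives a wrong answer with probability at most $1/4$. An input is *easy* if the correct answer is given with probability at least $3/4$, and *hard* otherwise. These probabilities refer only to the procedure's own coins, with the input scenario held fixed.

A *vote of $r$ runs* executes a procedure $r$ times independently. It returns an answer given by more than half of the runs, and abstains if there is none. The vote *misbehaves* if it answers wrongly, or if it abstains on an easy input. For a sound procedure, Hoeffding's inequality bounds the probability of misbehaving by $\exp(-r/8)$.

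Each procedure has a budget $N>0$. For $j\ge1$ put

$$r_j=\lceil8\ln(16m4^j)\rceil,\qquad N_j=\frac N{4mj^22^jr_j},\qquad h_j=\sqrt{r_j2^{-j}},$$

and put $h_0=1$. Let $J\ge0$ be the number of indices $j$ with $N_j\ge1$. We define three procedures together.

**Mean$_N$** takes a source of samples. It returns an estimate $\hat\mu$ of $\mu=\mathbb EY$ and a radius $R$.

Set $\hat\mu=0$ and $M_J=1$. If $J\ge1$, draw a population of $2^J$ independent samples. Then, for $j=J,\dots,1$:

1. Give each member of the population the mass $M_j2^{-j}$.
2. Apply a vote of $r_j$ runs of Trace$_{N_j}$ to each non-null member. Null members count as answered.
3. For each answered member, add its mass times its computed value $Y$ to $\hat\mu$.
4. Let $M_{j-1}$ be the total mass of the unanswered members. If it is zero, stop and set all remaining $M$'s to zero. Otherwise, if $j>1$, form the next population from $2^{j-1}$ independent uniform draws among the unanswered members.

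Return $\hat\mu$ and $R=\sum_{j=0}^Jh_jM_j$.

**Decide$_N(\omega,k)$** seeks the last-period action of an unpinned product $k$. The caller supplies the state $x_{k,t}$. Soundness and hardness refer to the case where this state is correct.

For each $b\in A$, run Mean$_N$ on Sample$(\omega[b],k)$, obtaining $\hat\mu_b$ and $R_b$. Substitute the interval $\Lambda[\hat\mu_b-R_b,\hat\mu_b+R_b]$ for $D$ in the score (4). If one score interval lies strictly above all the others, return its action. Otherwise abstain.

When $N<1$ we have $J=0$, $\hat\mu_b=0$ and $R_b=1$. Then Decide$_N$ is deterministic and makes no further calls. It is never wrong, since $|D|\le\Lambda$.

**Trace$_N(\omega,e)$** seeks the list of all actions on the cone.

Abstain if $N<1$ or if the size of the cone exceeds $6N/(1-\beta)$. Otherwise pass through the cone in order of time, computing states from the actions already found. For each unpinned pair $(l,n)$:

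1. Run Decide$_{N_{J+1}}(\omega|_n,l)$, whose budget is below 1.
2. Until an answer is obtained, go through the stages $j=J,\dots,1$. Stage $j$ is a vote of $r_j$ runs of Decide$_{N_j}(\omega|_n,l)$.

Abstain if some pair remains unanswered, or if some stage $j$ is about to be entered by more than $2^j$ pairs in total.

The recursion terminates because $N_j\le N/2$. The following lemma says that abstentions cost Mean only a linear amount of accuracy.

**Lemma 2.** *Suppose Trace$_{N_j}$ is sound for $1\le j\le J$. Let $p_j$ be the probability that a sample is non-null and hard for Trace$_{N_j}$, and put $p_{J+1}=1$. There is an event $\mathcal G$ of probability at least $1-1/(8m)$ on which $|\hat\mu-\mu|\le R$, and*

$$\mathbb E[R\,1_{\mathcal G}]\le\sum_{j=0}^Jh_jp_{j+1}.\tag{6}$$

**Proof:** Let $T_j$ be the sum of mass times true value over the population at stage $j$. Let $U_{j-1}$ be the same sum over its unanswered members, and put $U_J=\mu$. Conditionally on everything that precedes the drawing of this population, $T_j$ has mean $U_j$ and is $M_j$ times an average of $2^j$ independent variables in $[-1,1]$. By Hoeffding's inequality,

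$$\mathbb P(|T_j-U_j|>h_jM_j)\le2\exp(-r_j/2)\le\exp(-r_j/8).$$

Let $\mathcal G$ be the event that none of these deviations occurs and no vote misbehaves. Its complement has probability at most $\sum_{j\ge1}(2^j+1)/(16m4^j)\le1/(8m)$. On $\mathcal G$ we have $\hat\mu=\sum_{j=1}^J(T_j-U_{j-1})$. Hence

$$|\hat\mu-\mu|\le\sum_{j=1}^J|T_j-U_j|+|U_0|\le R.$$

Now fix any set of samples. The expected mass of this set in the first population is its probability. Removing answered members cannot raise this mass, and resampling preserves its conditional expectation. On $\mathcal G$, every member left unanswered at stage $j+1$ is hard for Trace$_{N_{j+1}}$. So $\mathbb E[M_j1_{\mathcal G}]\le p_{j+1}$ for $j<J$. The same bound is trivial for $j=J$. This proves (6). △

## 5 Strong Tractability under Weak Coupling

Fix $\alpha\in(0,1/2)$ and put

$$S=\sum_{j\ge0}h_j\,(N/N_{j+1})^\alpha .$$

This number does not depend on $N$ and is at least 1. It is finite because its terms are $2^{-(1/2-\alpha)j}$ times factors of polynomial growth in $j$. From now on assume

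$$\kappa\le\frac{\sigma(1-\beta)^2}{384\,mS^2}.\tag{7}$$

**Lemma 3.** *For every $N>0$, Decide$_N$ and Trace$_N$ are sound. If $\omega$ is a random scenario for a plan of weight $W$, then for each product $k$ unpinned in the last period and each interaction $e$,*

$$\mathbb P\big((\omega,k)\text{ is hard for Decide}_N\big)\le\frac{1-\beta}{6S}\,WN^{-\alpha},\tag{8}$$

$$\mathbb P\big((\omega,e)\text{ is hard for Trace}_N\big)\le|e|\,WN^{-\alpha}.\tag{9}$$

**Proof:** For $N<1$ the claims about Trace are trivial, and the argument for Decide below needs no hypothesis. For $N\ge1$ both arguments use the lemma only for budgets at most $N/2$. So we may use induction.

*Decide.* Fix $\omega$ and apply Lemma 2 to each of the $m$ calls of Mean. With probability at least $7/8$, all their events $\mathcal G$ occur. By Lemma 1, every score then lies in its interval, so any answer is correct. This proves soundness.

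Let $\bar R(\omega)>0$ be the sum over $b$ of the right sides of (6). By Markov's inequality, with probability at least $3/4$ all the events $\mathcal G$ occur and $\sum_bR_b\le8\bar R(\omega)$. In that case the procedure answers whenever the gap of the scores exceeds $16\Lambda\bar R(\omega)$. Thus a hard input has

$$\operatorname{gap}(\text{scores})\le16\Lambda\bar R(\omega).$$

Now let $\omega$ be random. The scenarios $\omega[b]$ do not contain $\xi_{k,t}$. So neither $\bar R(\omega)$ nor the first two terms of (4) depend on it. Conditioning on all other inputs and using (2),

$$\mathbb P(\text{hard})\le16\Lambda\,\mathbb E\bar R(\omega)/\sigma .$$

By (9) at budget $N_j$ and the last two parts of Lemma 1, each $p_j$ with $j\le J$ has mean at most $2WN_j^{-\alpha}$. This also holds for $j=J+1$, since $N_{J+1}<1$. Therefore $\mathbb E\bar R(\omega)\le2mSWN^{-\alpha}$, and

$$\mathbb P(\text{hard})\le\frac{64\,mS\kappa}{\sigma(1-\beta)}\,WN^{-\alpha}.$$

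With (7), this gives (8).

*Trace.* Let $N\ge1$. Until a vote misbehaves, all computed states and actions are correct. Stage $j$ holds at most $2^j$ votes. So the probability that some vote misbehaves is at most $\sum_j2^j\exp(-r_j/8)\le1/16$. This proves soundness.

For $0\le j\le J$, let $H_j$ be the number of unpinned pairs $(l,n)$ in the cone for which $(\omega|_n,l)$ is hard for Decide$_{N_{j+1}}$. If no vote misbehaves, at most $H_j$ pairs reach stage $j\ge1$, and at most $H_0$ remain unanswered. Hence the input is easy unless

$$\sum_nc_n>\frac{6N}{1-\beta}\qquad\text{or}\qquad H_j\ge2^j\ \text{ for some }0\le j\le J.\tag{10}$$

Let $W_n$ be the weight of $\omega|_n$. Put $f_n=|e'|$ if period $n$ has a forced rule $(e',\pm)$, and $f_n=1$ otherwise. Then $W_{n+1}=\beta^{-1/2}f_nW_n$. The rules of period $n$ are independent of $C_{n+1}$. By (3), an unforced rule has at most $1+(1-\beta)/8$ members on average. Therefore

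$$W_n\,\mathbb Ec_n\le\sqrt\beta\Big(1+\frac{1-\beta}8\Big)W_{n+1}\,\mathbb Ec_{n+1}\le\Big(1-\frac{1-\beta}3\Big)W_{n+1}\,\mathbb Ec_{n+1},$$

where we used $\sqrt\beta\le1-(1-\beta)/2$. Summing the geometric series,

$$\sum_nW_n\,\mathbb Ec_n\le\frac{3|e|W}{1-\beta}.\tag{11}$$

Since $W_n\ge1$, Markov's inequality bounds the probability of the first event in (10) by $|e|W/(2N)\le\frac12|e|WN^{-\alpha}$.

The set $C_n$ depends only on rules from period $n$ onward, so it is independent of $\omega|_n$. By (8) and (11),

$$\mathbb EH_j\le\frac{1-\beta}{6S}N_{j+1}^{-\alpha}\sum_nW_n\,\mathbb Ec_n\le\frac{|e|W}{2S}N_{j+1}^{-\alpha}.$$

Since $2^{-j}\le h_j$, the second event in (10) has probability at most $\sum_j2^{-j}\mathbb EH_j\le\frac12|e|WN^{-\alpha}$. This proves (9). △

The two factors $1-\beta$ in (7) have different origins. One converts a payoff per period into a present value. The other, in (11), counts the decisions made within the effective horizon.

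**The cost.** A call with budget $N\ge1$ hands out budgets of at least 1 whose total is at most $\sum_jm2^jr_jN_j\le N/2$. So the budgets of all such calls in the recursion sum to at most $2N$.

Apart from these recursive calls, Trace$_N$ takes $O(N/(1-\beta))$ steps, because it stops exploring a cone as soon as the size limit is passed. Counting a vote, and computing $Y$ from its answer, cost at most a constant times the work of its runs. Decide$_N$ draws at most $N$ samples and takes $O(N)$ other steps. The constants here depend on $m$.

Scenarios are never written out. A random input is drawn when it is first needed and is then stored in a search tree. A plan is stored as the list of rounds of Sample that produced it.

We stop the whole computation if a call of Sample takes more than $\log_2N+10$ rounds, where $N$ is the initial budget. There are at most $2N$ such calls, and each round continues with probability at most $1/4$. So we stop with probability below $1/100$. The recursion has depth $O(\log 2N)$, so each plan is a list of $O(\log^22N)$ rounds. A multiplier, a pin, or the place where an input is stored is found by scanning this list. The total cost is therefore always

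$$O\Big(\frac N{1-\beta}\,\log^2\frac{2N}{1-\beta}\Big).\tag{12}$$

We can now prove the main result.

**Theorem 1.** *Let $m\ge2$ and $\delta>0$. There are $c,C>0$, depending only on $m$ and $\delta$, with the following property. Consider any multi-product model with coupling*

$$\kappa\le c\,\sigma(1-\beta)^2,$$

*any state $s^*$, and any $\varepsilon\in(0,1)$. In the cost model of Section 2, each of the following tasks is solved by a randomized algorithm whose cost is at most*

$$C\,(1-\beta)^{-1-\delta}\,\varepsilon^{-2-\delta}.$$

1. *Compute $d^{-1}\big(V(s^*)-\sum_iv_i(z^*,x_i^*)\big)$ to within $\varepsilon\kappa/(1-\beta)$, with probability at least $3/4$.*

2. *Given a product $k$ and access to the current shocks, output the $k$th component of the optimal joint action at $s^*$. The output is correct with probability at least $1-\varepsilon$, taken over the shocks and the algorithm's coins.*

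**Proof:** Take $\alpha=1/(2+\delta/2)$, and take $c$ from (7).

For the first task, let $\lambda^k_e=1$ if all members of $e$ are at least $k$, and $\lambda^k_e=0$ otherwise. Then $V_{\lambda^1}=V$ and $V_{\lambda^{d+1}}=\sum_iv_i$. Let $\omega_k$ be a random scenario of length 0 at $s^*$, with multipliers $\lambda^k$ and no pins. Its weight is 1, and

$$\mathbb E\,D(\omega_k,k)=V_{\lambda^k}(s^*)-V_{\lambda^{k+1}}(s^*).$$

Draw $k$ uniformly, then $\omega_k$, then Sample$(\omega_k,k)$. By telescoping and Lemma 1, the required number is $\Lambda\,\mathbb EY$.

Run Mean$_N$ on this source. Lemmas 1 and 3 give $p_j\le2N_j^{-\alpha}$, so the right side of (6) is at most $2SN^{-\alpha}$. With probability at least $1-\frac1{16}-\frac18-\frac1{100}>\frac34$, the computation is not stopped and the error is at most $16S\Lambda N^{-\alpha}$. Choose $N=(32S/\varepsilon)^{1/\alpha}$.

For the second task, use the scenario of length 0 at $s^*$ with the observed shocks, no pins, and all multipliers equal to 1. Choose $N=(2/\varepsilon)^{1/\alpha}$. By (8), this input is hard for Decide$_N$ with probability at most $\varepsilon/2$. On an easy input, a run subject to the stopping rule is correct with probability at least $0.74$. A vote of $O(\log(2/\varepsilon))$ runs then fails with probability at most $\varepsilon/2$.

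In both cases (12) gives the stated cost. △

Applying the second part to every product, with $\varepsilon/d$ in place of $\varepsilon$, finds the exact maximizer among the $m^d$ joint actions with probability $1-\varepsilon$ and at polynomial cost. The exponent in the first part cannot be below 2, since the task includes estimating the mean of a bounded random variable from independent draws.

## 6 The Worst Case in Weighted Sobolev Spaces

We now drop both randomization and the assumption that the stand-alone problems have been solved. Payoffs and transition densities are unknown functions, available only through their values.

Let the state be $x\in[0,1]^d$. In place of one sequence of weights we use a matrix $(\gamma_{ij})$ with $\gamma_{ij}\ge0$ and $\gamma_{ii}=1$. Its $i$th row defines the Sobolev space $F_i$ with reproducing kernel

$$\prod_{j=1}^d\big(1+\gamma_{ij}\min(x_j,y_j)\big).$$

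This is the space used by RTW, with the variables weighted as product $i$ sees them. Put

$$\eta=\max_i\sum_{j\ne i}\big(\gamma_{ij}^{1/2}+\gamma_{ji}^{1/2}\big).$$

For $K\ge1$, let $\mathcal C(\gamma,K)$ be the class of problems (1) with payoff $\sum_i\pi_i(x,a_i)$ and transition density $\prod_ip_i(y_i|x_i,a_i)$ such that, for all $i$ and $b$,

$$\|\pi_i(\cdot,b)\|_{F_i}\le1,\qquad|p_i(y|x,b)-p_i(\tilde y|\tilde x,b)|\le K(|y-\tilde y|+|x-\tilde x|).$$

The shocks have a known common law satisfying (2). We assume that the function $q\mapsto\mathbb E\max_b[q(b)+\xi(b)]$ of $m$ variables can be evaluated.

**Theorem 2.** *For each $m\ge2$ there is $c>0$ such that the following holds whenever*

$$\eta\le\min\{1/3,\ c\,\sigma(1-\beta)^2\}.$$

*For each $\varepsilon\in(0,1)$, a deterministic algorithm with a precomputed table computes $V(s^*)$ to within $\varepsilon$, for every problem in $\mathcal C(\gamma,K)$ and every $s^*$. The size of the table, the number of function evaluations and the number of arithmetic operations are polynomial in $d$, $\varepsilon^{-1}$, $(1-\beta)^{-1}$ and $K$. The table does not depend on the payoffs, the densities or $s^*$. A table filled by independent random draws is valid with probability at least $1-2^{-d}$.*

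The proof is in the appendix. Note that $\varepsilon$ is now the absolute error in the value of the whole firm.

For an example, let each $x_i$ follow a truncated normal autoregression whose intercept depends on $a_i$, with the same variance and persistence for all products. Take $\gamma_{ij}^{1/2}=\eta/(2d-2)$ for all $i\ne j$. The model treats all variables alike. The $L_2$ norm of its transition density grows exponentially in $d$, so the conditions of RTW and of Rust (1997) fail. But $K$ does not depend on $d$, and Theorem 2 applies when $\eta$ is small enough.

## 7 Example: A Hard Adoption Problem

The second factor $1-\beta$ in our condition is not an artifact of the proof. A patient firm can wait for a favorable shock before taking an irreversible action. Waiting can reduce the effective scale of the shocks from $\sigma$ to $\sigma(1-\beta)$.

We use the following result of Berman and Karpinski (1999), see also Alimonti and Kann (2000). There is $\varepsilon_0>0$ such that, for graphs with $d$ vertices and maximum degree three, it is NP-hard to approximate the size of the maximum cut to within $\varepsilon_0d$.

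**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix rational numbers $\beta\in[1/2,1)$ and $\sigma>0$. It is NP-hard to approximate $V(s^*)$ to within $\sigma(1-\beta)d$ for multi-product models with two actions, uniform shocks, $u_i=0$, $\theta_e=0$ and coupling*

$$\kappa\le C\sigma(1-\beta)^2.$$

*If $C\sigma(1-\beta)^2\le1$, the same holds for problems in the classes $\mathcal C(\gamma,36)$ with $\eta\le C\sigma(1-\beta)^2$.*

**Proof:** Take a graph of maximum degree three on the products, with maximum cut $\mathrm{MC}$. Put $M=\lceil20/\varepsilon_0\rceil$ and $g=M^2\sigma(1-\beta)^2$.

Let $A=\{0,1\}$, $\xi_i(0)=0$ and $\xi_i(1)=-2\sigma U_i$, where $U_i$ is uniform on $[0,1]$. Then (2) holds. Let $f_0$ and $f_1$ be the symmetric triangular densities on $[0,1/3]$ and $[2/3,1]$, and let $\ell(x)=\min\{1,\max\{0,3x-1\}\}$. Define

$$p_i(y|x,0)=(1-\ell(x))f_0(y)+\ell(x)f_1(y),\qquad p_i(y|x,1)=f_1(y).$$

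These densities satisfy the Lipschitz condition with $K=36$. Start at $s^*=0$. Then $\ell(x_i)$ is 0 until action 1 is first taken for product $i$, and it is 1 in all later periods. Each edge $\{i,j\}$ pays

$$g\,\big[\ell(x_i)+\ell(x_j)-2\ell(x_i)\ell(x_j)\big]$$

per period. This is $g$ if the edge is cut and 0 otherwise. The coupling is $\kappa=6g$.

The shocks are never positive, and no edge pays in period 0. Hence $V(0)\le g\beta\,\mathrm{MC}/(1-\beta)$.

For a lower bound, fix one side of a maximum cut and put $p=\min\{1,M(1-\beta)\}$. For each product on that side, take action 1 in the first period with $U_i\le p$. Take action 0 in all other cases. Each product pays at most $2\sigma M(1-\beta)$ in shocks. The expected discounted payoff lost on its edges through delay is at most

$$3g\sum_{t\ge1}(1-p)^t\le\frac{3g}{M(1-\beta)}.$$

Using the definition of $g$ and $\beta\ge1/2$, we obtain

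$$\mathrm{MC}-\frac{10d}M\le\frac{1-\beta}{g\beta}V(0)\le\mathrm{MC}.$$

An error of $\sigma(1-\beta)d$ in $V(0)$ changes the middle term by at most $2d/M^2$. So it determines $\mathrm{MC}$ to within $12d/M<\varepsilon_0d$.

Finally, take $C=36M^2$. Let $\pi_i$ be half the sum of the payoffs of the edges at $i$. Put $\gamma_{ij}=36g^2$ on edges and $\gamma_{ij}=0$ for all other $j\ne i$. Since $\int_0^1\ell'(x)^2dx=3$,

$$\|\pi_i\|_{F_i}^2\le\frac{27}4g^2+\frac{117}{144}\le1\qquad\text{for }g\le1/6 .$$

Moreover $\eta\le36g=C\sigma(1-\beta)^2$. This proves the last claim. △

The error in Theorem 3 corresponds to a fixed constant $\varepsilon$ in Theorem 1. A polynomial time algorithm for these instances on a Turing machine, even with random coins or a table of polynomial size, would give polynomial size circuits for NP. Since $\sigma$ may be arbitrarily small, the theorem also shows that no condition on $\kappa$ and $\beta$ alone can suffice.

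## 8 Conclusion

A dynamic program can be tractable even when all its state variables are equally important and persistent, and its actions are exponentially many. For the models studied here, the deciding quantity is $\kappa/(\sigma(1-\beta)^2)$. When it is small, the value per product and each optimal decision can be computed at nearly the Monte Carlo rate, whatever the number of products. When it is allowed to be large, the problem contains maximum cut.

There are three caveats. First, the constant in (7) is very small, and we make no claim that the algorithm is practical as it stands. Second, Theorem 3 uses uniform shocks. It shows that our condition has the right order for the class (2), but a particular law, such as the extreme value law, may tolerate stronger coupling. Third, the table in Theorem 2 is easy to draw, but we do not know how to construct or verify it deterministically. The polynomial in that theorem also has high degree, and we do not obtain the rate $\varepsilon^{-1}$ that RTW reach for their class.

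## 9 Appendix: Proof of Theorem 2

We replace each problem by one from a finite family, and then find sample points that work for the whole family. Put $c_{ij}=\gamma_{ij}^{1/2}$. Let $h$ be the reciprocal of a large integer, to be chosen below. In Steps 1–3 the constants in the $O$-notation depend at most on $m$.

**Step 1: Payoffs.** The integrated Haar functions are an orthonormal basis for the functions on $[0,1]$ with $f(0)=0$ and norm $\|f'\|_{L_2}$. They come in levels $l\ge0$. Level $l$ has at most $2^l$ functions, each bounded by $2^{-l/2}$, and at most one of them is nonzero at any point. Each coefficient is a linear combination of at most three function values.

An orthonormal basis of $F_i$ is obtained by choosing a set $I$ of variables, choosing one such function for each $j\in I$, and multiplying their product by $\prod_{j\in I}c_{ij}$. Sets $I$ containing a zero weight are omitted. Group the basis into blocks according to $I$ and the levels $(l_j)_{j\in I}$, and give each block the size

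$$\nu=\prod_{j\in I}c_{ij}2^{-l_j/2}.$$

The sizes sum to at most $\prod_j(1+4c_{ij})=O(1)$.

Keep the blocks with $\nu\ge h$. There are $O(1/h)$ of them. They can be listed in polynomial time, because lowering a level or deleting a variable does not decrease $\nu$. Each kept block has at most $h^{-2}$ functions. Each of its coefficients needs at most $3^{|I|}\le3/h$ function values, since $c_{ij}\le1/3$ for $j\ne i$.

By the Cauchy–Schwarz inequality, the discarded part of $\pi_i(\cdot,b)$ is uniformly at most

$$\Big(\sum_{\nu<h}\nu^2\Big)^{1/2}=O(h^{1/2}).$$

Round the kept coefficients toward zero to multiples of $h$. This adds an error $O(h)$ and keeps the norm at most 1.

Divide $[0,1]$ into cells of length $h$, and replace each argument by the left end of its cell. The kernel shows that moving $x_j$ by at most $h$ changes a function in the unit ball by $O(c_{ij}h^{1/2})$. So the total error in each $\pi_i$ remains $O(h^{1/2})$.

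**Step 2: The coupling.** The part of the rounded expansion that belongs to a set $I$ is bounded by $\prod_{j\in I}c_{ij}$, again by the Cauchy–Schwarz inequality. Let $u_i$ collect the sets $I\subseteq\{i\}$. For nonempty $I$ with $i\notin I$, combine the parts belonging to $I$ and $I\cup\{i\}$ into one interaction. It has members $I\cup\{i\}$, rate zero and weight $2\prod_{j\in I}c_{ij}$. Only sets $I$ that occur in kept blocks are needed.

Since $|I|+1\le2^{|I|}$, for $k\ne i$ we have

$$\sum_{I\ni k,\ I\not\ni i}(|I|+1)\cdot2\prod_{j\in I}c_{ij}\le4c_{ik}\prod_{j\ne i}(1+2c_{ij})\le4\exp(2/3)\,c_{ik}\le8c_{ik}.$$

In the sum of Definition 2 for product $k$, the interactions coming from $\pi_i$ with $i\ne k$ therefore contribute at most $8c_{ik}$. Those coming from $\pi_k$ contribute at most $8\sum_{j\ne k}c_{kj}$. So we may take $\kappa=8\eta$. Choose $c$ to be one eighth of the constant in Theorem 1 for $\delta=1$. If $\eta=0$ there are no interactions, and Step 4 is not needed.

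**Step 3: Transitions and stand-alone problems.** Evaluate each $p_i$ at the left ends of the cells. Round the values down to multiples of $h$, extend them as constants on pairs of cells, and normalize. When $Kh$ is small, each new density is within $O(Kh)$ of the old one in $L_1$. The joint transition law therefore moves by $O(dKh)$ in total variation. All data are now constant on cells, so each product has $1/h$ states.

Solve each stand-alone problem by value iteration, starting from the constant $\mathbb E\max_b\xi(b)/(1-\beta)$. After $O((1-\beta)^{-1}\log(2/h))$ iterations we have a function $\tilde v_i$ with $\|\tilde v_i-\Gamma_i\tilde v_i\|_\infty\le h$, where $\Gamma_i$ is the stand-alone Bellman operator. Add $\tilde v_i-\Gamma_i\tilde v_i$ to $u_i$. Then $\tilde v_i$ is the exact stand-alone value, and $q_i$ is a finite sum.

The payoff $\pi$ is $O(d)$ in the sup norm, so $V$ differs from a constant by $O(d/(1-\beta))$. By the contraction property, the value $\tilde V$ of the modified problem satisfies

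$$\|V-\tilde V\|_\infty=O\Big(\frac{d\,h^{1/2}}{1-\beta}+\frac{d^2Kh}{(1-\beta)^2}\Big).$$

Choose $1/h$ polynomially large, so that this is at most $\varepsilon/2$.

**Step 4: One table for all problems.** The modified problem and its initial state are determined by the rounded coefficients, the rounded density values and the cells containing $s^*$. These data take at most $2^T$ values, where $T\ge d$ is polynomial in the stated parameters.

Apply the first part of Theorem 1 with accuracy $\varepsilon(1-\beta)/(6d)$. Multiply the result by $d$ and add $\sum_i\tilde v_i$. Since $\kappa\le8/3$, this gives $\tilde V(s^*)$ to within $\varepsilon/2$ with probability at least $3/4$.

Every unit cost step of Section 2 can now be carried out in polynomially many arithmetic operations. The only randomness needed is a supply of uniform numbers, geometric numbers and shocks, whose laws do not depend on the problem. The cost of a run is bounded in advance, so all these draws can be tabulated.

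Take the median of $16T+1$ independent runs. By Hoeffding's inequality, it fails on a given modified problem with probability at most $\exp(-2T)\le2^{-2T}$. By the union bound, with probability at least $1-2^{-T}$ the table succeeds on all modified problems at once. Once such a table is fixed, the algorithm is deterministic and has error at most $\varepsilon$ throughout $\mathcal C(\gamma,K)$. △
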